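# The α-Rank Sweep: Convergence and Universality in Symmetric Two-Player Games

Claude

*Autonomous unpublished manuscript*

## Abstract

α-Rank orders agents by the stationary distribution of an evolutionary Markov chain, and its user is advised to raise the ranking-intensity α until the order stops changing. We ask what can happen during this *sweep*. We work in the single-population model for symmetric two-player games, with $n$ agents and a fixed population size.

Our main result is that the sweep is universal. Every algebraic branching program whose labels are ratios of net fixation probabilities can be compiled into a zero-sum game of polynomial size. At every $\alpha>0$, the score difference between the top two agents of this game has exactly the sign of the program's value. It follows that, with real payoffs, the leader can change $n^{\Omega(\log n)}$ times, and that an upper bound of $2^{n^{o(1)}}$ would separate the permanent from the determinant. With payoffs written in binary, naming the eventual winner is at least as hard as symbolic determinant identity testing.

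We also prove two positive results. If payoff differences are integers bounded by a fixed $W\ge2$, the ranking settles in the worst case at $\alpha=n\ln n+O(n)$, although the scores have converged by $\alpha=O(\log n)$. For generic payoffs, the exact eventual ranking can be computed in deterministic polynomial time, with no sweep at all.

## 1 Introduction

This paper studies the stopping rule of α-Rank, the multi-agent evaluation method of Omidshafiei et al. [1]. α-Rank scores each agent by the fraction of time that an evolving population spends playing it. The strength of selection is set by a ranking-intensity α, and as α grows the model approaches the Markov-Conley chain (MCC) of the game. No single value of α suits every game, so the authors of [1] suggest increasing it exponentially until the ranking converges. Each of their experiments comes with a plot of this sweep.

Later work has mostly studied the limiting *scores* [2, 3], and limits of perturbed Markov chains are well understood [4, 5, 6]. However, the limit of the scores does not determine the limit of the ranking. Agents outside the MCC all have limiting score zero. Agents inside it can have equal limiting scores on an open set of games, as in Rock-Paper-Scissors. In both cases the order is decided by terms that vanish in the limit.

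We therefore ask what the ranking can do before it converges. How often can the leader change? How large must α be before the last change has occurred? Can the outcome be computed?

**Main contributions: universality and convergence of the sweep.** All results concern the single-population model, which [1] applies to AlphaGo, AlphaZero and MuJoCo soccer. The population size $m\ge2$ is fixed.

1. The race between the top two agents can carry out the computation of a branching program, exactly and at all intensities simultaneously (Theorem 3.1.1).
2. For real payoffs, the largest number of lead changes lies between $n^{\Omega(\log n)}$ and $2^{O(n^2)}$. Up to polynomial changes of size, determining it is the same problem as counting sign changes of branching programs with exponential labels (Theorem 3.2.1).
3. For integer payoff differences bounded by a fixed $W\ge 2$, the worst-case intensity of the last change is $n\ln n+O(n)$. For integers of any size it is $O(n^2)$ (Theorem 3.3.1).
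4. The final ranking of a generic game can be found in polynomial time by matroid intersection (Theorem 3.4.1). A deterministic polynomial-time algorithm for all games would imply circuit lower bounds (Theorem 3.4.2).

**Paper Overview.** Section 2 defines the sweep, revisits an example from [1], and introduces our main tool, twin games. Section 3 states the results and Section 4 discusses their scope. Related work, the published results that we use, and all proofs are in the Supplementary Material.

## 2 Preliminaries and Methods

### 2.1 The Single-Population Model

Consider a symmetric two-player game with $n\ge2$ agents and payoff matrix $M$. The model depends only on the *gaps* $\Delta_{ij}=M_{ij}-M_{ji}$. Every skew-symmetric $\Delta$ is the gap matrix of the zero-sum game $M=\Delta/2$, so we identify a game with its gaps.

A mutant $j$ takes over a population playing $i$ with probability $r(\alpha\Delta_{ji})$, where

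$$
r(x)=\big(1+e^{-x}+\dots+e^{-(m-1)x}\big)^{-1}.
$$

The α-Rank chain moves from $i$ to $j\ne i$ with probability $r(\alpha\Delta_{ji})/(n-1)$. We call $r(\alpha\Delta_{ji})$ the *rate* of this move. The score vector $\pi=\pi(\alpha)$ is the unique probability vector satisfying

$$
\pi_i\sum_j r(\alpha\Delta_{ji})=\sum_j\pi_j\,r(\alpha\Delta_{ij})\qquad\text{for all } i. \tag{1}
$$

The function $r$ is strictly increasing, $r(0)=1/m$, and for $x>0$,

$$
r(x)=\frac{1-e^{-x}}{1-e^{-mx}}\ge 1-e^{-x},\qquad r(-x)=e^{-(m-1)x}r(x)\le e^{-x}. \tag{2}
$$

We define the *net* and *total* fixation probabilities by

$$
\varphi(x)=r(x)-r(-x),\qquad \psi(x)=r(x)+r(-x).
$$

The function $\varphi$ is odd, is positive for $x>0$, and has $\varphi'(0)>0$. The function $\psi$ is even and satisfies $2/m\le\psi\le1$, where the lower bound follows from convexity of the exponential. By (2), as $x\to\infty$,

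$$
\chi(x):=\frac{\varphi(2x)}{\varphi(x)}-1=\frac{e^{-x}+e^{-(m-1)x}}{1+e^{-mx}}=(\kappa+o(1))e^{-x}, \tag{3}
$$

where $\kappa=2$ if $m=2$ and $\kappa=1$ otherwise. Constants in asymptotic notation may depend on $m$.

### 2.2 The Ranking-Intensity Sweep

**Definition 2.2.1 (Final ranking).** The *ranking* at α is the weak order of the agents by $\pi(\alpha)$. The *settling intensity* $\alpha^*(\Delta)$ is the infimum of the numbers $\alpha_0>0$ such that the ranking is constant on $(\alpha_0,\infty)$. That constant ranking is the *final ranking*.

The settling intensity is always finite (Lemma 5.3.1).

**Definition 2.2.2 (Lead changes).** An agent *leads* at α if its score is strictly larger than every other score. A game has *at least $\ell$ lead changes* if there are intensities $0<\alpha_0<\dots<\alpha_\ell$, each with a leader, such that consecutive leaders differ. We write $\Lambda(n)$ for the largest such $\ell$ over games with at most $n$ agents.

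The scores themselves converge quickly.

**Property 2.2.3 (Convergence of scores).** *If the gaps are integers, the limiting chain has a unique stationary distribution $\pi(\infty)$, and $\|\pi(\alpha)-\pi(\infty)\|_1\le mn\,e^{-\alpha}$.*

*Proof.* See Section 5.3.1. ∎

### 2.3 Conceptual Example: Biased Rock-Paper-Scissors

In the biased game of [1], Paper beats Rock with gap $1$, Scissors beats Paper with gap $0.2$, and Rock beats Scissors with gap $2$. Take $m=50$. Moves to a losing agent have rates at most $e^{-9.8\alpha}$. Up to errors of that order,

$$
(\pi_R,\pi_P,\pi_S)\ \propto\ \big(r(0.2\alpha)\,r(2\alpha),\ \ r(\alpha)\,r(2\alpha),\ \ r(0.2\alpha)\,r(\alpha)\big).
$$

All three scores tend to $1/3$, which is the tie reported in [1]. Yet $\pi_P-\pi_R\sim\frac13e^{-0.2\alpha}$ and $\pi_R-\pi_S\sim\frac13e^{-\alpha}$. The final ranking is therefore strict: Paper, Rock, Scissors. The Nash equilibrium $(\frac1{16},\frac58,\frac5{16})$ puts Rock and Scissors in the opposite order.

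### 2.4 Branching Programs

**Definition 2.4.1 (Branching program).** A *branching program* is a directed acyclic multigraph with a source $s$, a sink $t\neq s$, and a label on each edge. Its *value* is the sum, over all paths from $s$ to $t$, of the product of the labels on the path. Its *size* is its number of edges.

Determinants have branching programs of polynomial size [7]. We use two kinds of labels.

- In a *fixation program*, each edge carries a pair of reals $(x,y)$ with $y>0$. Its label is $\varphi(\alpha x)/\varphi(\alpha y)$.
- In an *exponential program*, each label has the form $c\,e^{-\lambda\alpha}$ with $c,\lambda\in\mathbb R$.

In a fixation program, an edge $(\pm1,1)$ has label $\pm1$. For $x>0$, two parallel edges $(2x,x)$ and $(-1,1)$ together contribute $\chi(\alpha x)$.

We write $Z(N)$ for the largest number of sign changes of the value of an exponential program of size at most $N$. An affine change of α turns an exponential program into another of the same size. Any finite set of sign changes can therefore be moved into the interval $(1,2)$.

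### 2.5 Twin Games

It is not obvious how to compute with the α-Rank chain. Every pair of agents is joined in both directions, all rates are positive, and a single gap determines both rates of a pair. To obtain negative and zero entries, we split each agent in two and study the difference between the scores of the two halves.

**Definition 2.5.1 (Twin game).** Let $P$ and $Q$ be skew-symmetric matrices and $\theta$ a vector, all indexed by a finite set of *sites*. The *twin game* has two agents $v^+,v^-$ for each site $v$. For $u\neq v$, its gaps are

$$
\Delta(v^\pm,u^\pm)=P_{vu},\qquad \Delta(v^\pm,u^\mp)=Q_{vu},\qquad \Delta(v^+,v^-)=\theta_v .
$$

**Lemma 2.5.2 (Twin equations).** *Put $d_v=\pi(v^+)-\pi(v^-)$ and $\sigma_v=\pi(v^+)+\pi(v^-)$. Then $(Hd)_v=\sigma_v\,\varphi(\alpha\theta_v)$ for every site $v$, where*

$$
H_{vv}=\psi(\alpha\theta_v)+\sum_{u\ne v}\big[r(\alpha P_{uv})+r(\alpha Q_{uv})\big],\qquad H_{vu}=r(\alpha Q_{vu})-r(\alpha P_{vu})\quad(u\ne v).
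$$

*Moreover $\det H>0$, and $\|Hx\|_1\ge\frac2m\|x\|_1$ for every vector $x$.*

*Proof.* See Section 5.3.2. ∎

Choosing $Q_{vu}=P_{vu}$ disconnects two sites in these equations. Choosing $Q_{vu}=-P_{vu}$ couples them through a net fixation probability, which may have either sign.

## 3 Results

We first state the universality theorem. We then turn to the number of lead changes, the settling intensity, and the computation of the final ranking.

### 3.1 Universality of the Sweep

**Theorem 3.1.1 (Universality).** *Let $F(\alpha)$ be the value of a fixation program of size $N$. There is a symmetric zero-sum game with $O(N^3)$ agents, including two agents $a$ and $b$, such that for every $\alpha>0$:*

1. *$a$ and $b$ both have strictly higher scores than all other agents;*
2. *$\pi_a(\alpha)-\pi_b(\alpha)=h(\alpha)F(\alpha)$, where $h(\alpha)>0$.*

*If the edges carry integers, then the gaps are integers and the game can be constructed in polynomial time.*

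*Proof.* See Section 5.3.3. ∎

The main obstacle is that couplings between sites act in both directions, so later stages of a computation feed back into earlier ones. We make every stage a multiple of an orthogonal matrix. The feedback then contributes only a positive scalar factor.

**Corollary 3.1.2 (Exponential programs).** *Let $f$ be the value of an exponential program of size $N$. Let $I\subset(0,\infty)$ be a finite set on which $f$ does not vanish. There is a game with $O(N^6)$ agents in which, at every $\alpha\in I$, agent $a$ leads if $f(\alpha)>0$ and agent $b$ leads if $f(\alpha)<0$.*

*Proof.* See Section 5.3.3. ∎

### 3.2 The Number of Lead Changes

**Theorem 3.2.1 (Lead changes).** *For games with real payoffs, there are constants $c,C>0$ such that the following hold.*

1. *$Z(N)\le\Lambda(CN^6)$ and $\Lambda(n)\le n^2Z(n^C)$.*
2. *For all large $n$, we have $n^{c\log n}\le\Lambda(n)\le2^{Cn^2}$. The lower bound is attained on an open set of games, with all the counted changes occurring in $1<\alpha<2$.*
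3. *If $\Lambda(n)\le2^{n^{o(1)}}$, then the $k\times k$ permanent is not the determinant of a matrix of real affine forms of size polynomial in $k$.*

*Proof.* See Section 5.3.4. ∎

A game has only $\binom n2$ gaps, and yet superpolynomially many lead changes can occur between two consecutive steps of a doubling sweep. The conclusion of part 3 is Valiant's permanent versus determinant conjecture [8].

### 3.3 The Settling Intensity

**Theorem 3.3.1 (Settling intensity).**

1. *If the gaps are integers of absolute value at most $W$, then*
$$
\alpha^*(\Delta)\le n\ln(mn)+\min\{Wn,\ n^2/2\}\ln2 .
$$
2. *For every large even $n$, there is a game with $n$ agents and gaps in $\{0,\pm1,\pm2\}$ in which one agent leads throughout $2\ln n\le\alpha\le n\ln n-O(n)$, and a different agent leads in the final ranking.*

*Hence, for fixed $W\ge2$, the largest settling intensity among games with at most $n$ agents and integer gaps in $[-W,W]$ is $n\ln n+O(n)$.*

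*Proof.* See Section 5.3.5. ∎

If the gaps are multiples of $1/D$, the theorem applies to $D\Delta$, and intensities are multiplied by $D$. By Property 2.2.3, a plot of the scores in part 2 looks flat from $\alpha=2\ln n$ onwards. A doubling sweep then reports the same leader about $\log_2 n$ times in a row, and this agent is not the final winner.

### 3.4 Computing the Final Ranking

Part 1 of Theorem 3.3.1 tells us where to stop. It does not let us read off the ranking numerically, because two scores may then agree to exponentially many digits. For generic games this difficulty can be avoided.

Call a game *generic* if $\sum_{i<j}k_{ij}\Delta_{ij}\ne0$ for all integers $k_{ij}$ that are not all zero and satisfy $|k_{ij}|\le m-1$. This condition excludes finitely many hyperplanes.

**Theorem 3.4.1 (Final ranking without a sweep).** *There is a deterministic polynomial-time algorithm that, given rational gaps in binary, either returns the exact final ranking or reports failure. It never fails on a generic game. If the gaps $\Delta_{ij}$, $i<j$, are independent and none takes any single value with probability above $\delta$, it fails with probability at most $\delta n^4$.*

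*Proof.* See Section 5.3.6. ∎

Removing the possibility of failure would be a breakthrough. *Symbolic determinant identity testing* (SDIT) asks whether $\det(A_0+y_1A_1+\dots+y_kA_k)$ is the zero polynomial, for given integer matrices $A_i$. Kabanets and Impagliazzo [9] showed that a deterministic polynomial-time algorithm for SDIT would imply one of two lower bounds: either $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$, or the permanent has no arithmetic formulas of polynomial size.

**Theorem 3.4.2 (Hardness of exact ranking).** *For symmetric zero-sum games with integer gaps in binary, SDIT reduces in deterministic polynomial time to each of the following problems.*

1. *Decide which of two named agents leads in the final ranking, given the promise that one of them does.*
2. *For any fixed rational $\alpha>0$, decide whether two named agents are tied at α, given the promise that they are the top two.*

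*Deciding whether two named agents are tied at a rational $\alpha>0$ is in $\mathsf{coRP}$.*

*Proof.* See Section 5.3.7. ∎

## 4 Discussion

The scores of α-Rank and the ranking that they induce behave very differently. For bounded integer gaps, the scores converge at intensity $O(\log n)$, while the ranking can keep changing until $n\ln n-O(n)$. The scores can be approximated in polynomial time, as stated in [1], while exact comparison of two of them is as hard as identity testing. For generic games, Theorem 3.4.1 replaces the sweep by a finite computation that certifies its own answer.

These results have limits. The winning margins in our constructions can be extremely small, so a leaderboard that treats nearby scores as ties need not show the lead changes. The payoffs in Theorem 3.2.1 may require superpolynomially many digits, so its lower bound is in terms of the number of agents and not the input length. We have not determined the growth of $\Lambda(n)$. We have shown that this is equivalent to a real-zero problem in algebraic complexity. Finally, we have not treated the multi-population model.

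## 5 Supplementary Material

### 5.1 Most Closely Related Work

The sweep was proposed in [1] as a heuristic. Rowland et al. [2] and Muller et al. [3] work with the infinite-α distribution. For perturbed Markov chains, Young [4] characterizes the support of the limiting distribution, and Wicks and Greenwald [5] compute the distribution itself. Hakim et al. [6] compute limiting probabilities of reaching the sinks of a game. Limiting distributions do not order agents whose limiting scores coincide, which Theorem 3.4.1 does. Yang et al. [10] question the tractability of α-Rank because the number of profiles is exponential in the number of players. Our hardness result has a different source, since it holds for two players and an explicit payoff table. We know of no earlier bounds on the settling intensity or on the number of lead changes.

The nearest analogue is the work of Bressan and Peserico [11], who show that small changes in PageRank's damping factor can reorder the top pages arbitrarily. PageRank scores are rational functions of that factor of degree at most $n$, so only polynomially many reversals are possible there.

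Several of our ideas come from elsewhere. Separating sums from differences in a twin game is the standard decomposition of a two-fold lift of a graph [16]. The change of basis in Section 5.3.3 is the one used in Kitaev's circuit-to-Hamiltonian construction [17], and fresh registers are standard in reversible computation. The principle that bounds on real zeros imply lower bounds for the permanent is due to Koiran [14]. Hrubeš and Yehudayoff [15] connect parametric optimization with algebraic complexity. Extracting the leading term of a determinant by matroid intersection follows Murota's theory of mixed matrices [18]. Our bound on the failure probability is an isolation argument [19, 20].

### 5.2 Background in Algebra and Complexity

**(B1) Matrix-tree theorem.** Let $L(\alpha)=\sum_{i\ne j}r(\alpha\Delta_{ji})(e_i-e_j)e_i^{\mathsf T}$, so that (1) reads $L\pi=0$. Let $\tau_i$ be the sum, over the $n^{n-2}$ spanning trees directed towards $i$, of the product of the rates on their edges. Then $\pi=\tau/\sum_i\tau_i$ and $\operatorname{adj}L=\tau\mathbf 1^{\mathsf T}$. Since $\det L=0$, it follows that

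$$
\tau_a-\tau_b=\det\big(L+e_1(e_a-e_b)^{\mathsf T}\big). \tag{4}
$$

**(B2) Path expansion of cofactors.** For a square matrix $H$,

$$
(\operatorname{adj}H)_{vu}=\sum_{u=v_0,v_1,\dots,v_j=v}\ \prod_{i=1}^{j}(-H_{v_iv_{i-1}})\cdot\det H[\text{indices not on the path}].
$$

The sum is over sequences of distinct indices, $H[\cdot]$ denotes a principal submatrix, and an empty determinant equals $1$.

**(B3) Determinants [7].** One can construct in polynomial time a branching program for the $k\times k$ determinant whose labels are matrix entries and $\pm1$.

**(B4) Parametric shortest paths [12, 13].** There are directed acyclic graphs with $k$ vertices and edge costs $p_e+q_e\alpha$ for which the least cost of a source-to-sink path has $k^{\Omega(\log k)}$ linear pieces as a function of α.

**(B5) Completeness of the permanent [8].** Suppose that $G(x,y)$ has an arithmetic formula over $\mathbb R$ of size polynomial in $k$. Then $\sum_{x\in\{0,1\}^k}G(x,y)$ is the permanent of a polynomial-size matrix whose entries are variables $y_i$ and real constants.

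**(B6) Matroid intersection [21].** Given two matroids with polynomial-time independence tests and rational weights, one can find in polynomial time a common base of minimum weight, or determine that there is none.

**(B7) Zeros.** A nonzero real exponential sum with $k$ terms has fewer than $k$ real zeros (Descartes' rule). The number $e^{-\alpha}$ is transcendental for rational $\alpha\ne0$. Testing whether an arithmetic circuit over $\mathbb Z$ computes the zero polynomial is in $\mathsf{coRP}$ [22].

### 5.3 Proofs

#### 5.3.1 Existence of the Final Ranking and Proof of Property 2.2.3

For each positive value $g$ taken by a gap, let $\nu_g$ be the smaller of $n-1$ and the number of unordered pairs with $|\Delta_{ij}|=g$. Put $\nu=\sum_g\nu_g$, so that $\nu\le\binom n2$.

**Lemma 5.3.1.** *For any agents $a,b$, the difference $\pi_a-\pi_b$ is a positive function of α times a finite sum $\sum_\lambda c_\lambda e^{-\lambda\alpha}$. The exponents are integer combinations of gaps, the coefficients are integers, and*

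$$
\sum_\lambda|c_\lambda|\le\Gamma:=2\,n^{n-2}m^{n-1}2^{\nu}.
$$

*In particular, $\alpha^*(\Delta)$ is finite.*

*Proof.* Multiply $\tau_a-\tau_b$ by $m^{n-1}\prod_g(1-e^{-m\alpha g})^{\nu_g}$. A tree uses at most $\nu_g$ pairs with absolute gap $g$. By (2), each of the $2n^{n-2}$ tree terms becomes the product of a positive integer at most $m^{n-1}$, a single exponential, and $\nu$ binomials with coefficients $\pm1$. This gives the bound. By (B7), each such sum is identically zero or has finitely many zeros. ∎

*Proof of Property 2.2.3.* In the limiting chain, the rates from $i$ to $j$ and from $j$ to $i$ sum to at least $2/m$. For small $\epsilon>0$, any two columns of the column-stochastic matrix $I-\epsilon L(\infty)$ therefore share mass at least $2\epsilon/m$. This matrix thus contracts zero-sum vectors in $\ell_1$ by the factor $1-2\epsilon/m$. Hence $\|L(\infty)x\|_1\ge\frac2m\|x\|_1$ for zero-sum $x$, which gives uniqueness.

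By (2), every rate is within $e^{-\alpha}$ of its limit. Therefore

$$
\tfrac2m\|\pi(\alpha)-\pi(\infty)\|_1\le\|(L(\infty)-L(\alpha))\pi(\alpha)\|_1\le2ne^{-\alpha}.\qquad∎
$$

#### 5.3.2 Proof of Lemma 2.5.2

Both twins at $v$ move to other sites at the same total rate $c_v=\sum_{u\ne v}[r(\alpha P_{uv})+r(\alpha Q_{uv})]$. Subtracting equation (1) at $v^-$ from equation (1) at $v^+$ gives

$$
c_vd_v+2\pi(v^+)r(-\alpha\theta_v)-2\pi(v^-)r(\alpha\theta_v)=\sum_{u\ne v}\big[r(\alpha P_{vu})-r(\alpha Q_{vu})\big]d_u .
$$

Since $2\pi(v^\pm)=\sigma_v\pm d_v$, the left side equals $H_{vv}d_v-\sigma_v\varphi(\alpha\theta_v)$. This proves the equations.

In each column, $H_{vv}-\sum_{u\ne v}|H_{uv}|\ge\psi(\alpha\theta_v)\ge2/m$. This strict diagonal dominance, with a positive diagonal, gives both remaining claims. ∎

#### 5.3.3 Proofs of Theorem 3.1.1 and Corollary 3.1.2

**Step 1: evaluating the program by rotations.** By deleting or adding isolated vertices, assume that the program has an even number $V=O(N)$ of vertices. Order its edges so that all edges entering a vertex precede all edges leaving it.

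Give each vertex $p$ a register $\xi_p$, initially $1$ at $s$ and $0$ elsewhere. For each edge $u\to v$ in turn, perform

$$
\xi_v\leftarrow\xi_v+(\text{label})\cdot\xi_u. \tag{5}
$$

At the end, $\xi_t=F(\alpha)$.

We implement these updates in $R=2N$ *rounds*. Add $R$ banks of $V$ further registers, all initially zero, for a total of $w=(R+1)V$ registers. A round with parameters $(x,y)$ splits all registers into ordered pairs. To each pair it applies

$$
(\xi,\xi')\mapsto\big(\varphi(\alpha y)\xi-\varphi(\alpha x)\xi',\ \ \varphi(\alpha x)\xi+\varphi(\alpha y)\xi'\big).
$$

Suppose that the $i$-th edge is $u\to v$ and carries $(x,y)$. For each vertex $p$, write $p'$ and $p''$ for the corresponding registers of banks $2i-1$ and $2i$.

- Round $2i-1$ has parameters $(x,y)$ and uses the pairs $(p,p')$ for all vertices $p$.
- Round $2i$ has parameters $(1,1)$. It uses the pair $(u',v)$ and the pairs $(p,p'')$ for $p\ne v$. The remaining $V$ registers of these two banks are paired among themselves.

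In each round, every bank not mentioned is paired internally. Bank $\ell$ is therefore still zero when round $\ell$ begins.

Up to the common factor $\varphi(\alpha y)$, the first round leaves the vertex registers unchanged and writes $(\text{label})\cdot\xi_u$ into $u'$. Up to the common factor $\varphi(\alpha)$, the second adds $u'$ to $v$ and leaves the other vertex registers unchanged. Together they perform (5).

Let $B_\ell$ be the $w\times w$ matrix of round $\ell$, and let $(x_\ell,y_\ell)$ be its parameters. We have shown that

$$
(B_R\cdots B_1)_{ts}=F(\alpha)\prod_{\ell=1}^R\varphi(\alpha y_\ell). \tag{6}
$$

These matrices have two further properties.

- $B_\ell=\beta_\ell O_\ell$, where $O_\ell$ is orthogonal and $\beta_\ell=(\varphi(\alpha x_\ell)^2+\varphi(\alpha y_\ell)^2)^{1/2}>0$.
- $B_\ell=\varphi(\alpha X_\ell)$ entrywise, for a matrix $X_\ell$ independent of α. In every row and column of $X_\ell$, the absolute values of the entries are $|x_\ell|$, $y_\ell$ and $w-2$ zeros.

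**Step 2: the game.** Take an *ordinary site* $(\ell,p)$ for each layer $0\le\ell\le R$ and each register $p$. Define a skew-symmetric matrix $X$ on these sites. Its block in position $(\ell,\ell-1)$ is $X_\ell$, its block in position $(\ell-1,\ell)$ is $-X_\ell^{\mathsf T}$, and all other blocks are zero.

Write $s_*=(0,s)$ and $t_*=(R,t)$. Add one more site $o$, and let $G$ be the least integer larger than every entry of $X$. Since $X$ has an entry equal to $1$, we have $G\ge2$. Consider the twin game given by:

- $P=X$ and $Q=-X$ on the ordinary sites;
- $P_{ov}=Q_{ov}=G$ for all ordinary $v$, except that $P_{ot_*}=G+1$;
- $\theta_{s_*}=1$, and $\theta_v=0$ at every other site.

This game has $2(R+1)w+2=O(N^3)$ agents. Put $a=o^+$ and $b=o^-$.

If $i\in\{a,b\}$ and $i'\notin\{a,b\}$, then $\Delta_{ij}>\Delta_{i'j}$ for every agent $j$. By (1),

$$
\pi_i=\frac{\sum_j\pi_jr(\alpha\Delta_{ij})}{\sum_jr(-\alpha\Delta_{ij})}>\frac{\sum_j\pi_jr(\alpha\Delta_{i'j})}{\sum_jr(-\alpha\Delta_{i'j})}=\pi_{i'} .
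$$

This proves part 1.

**Step 3: the score difference.** By Lemma 2.5.2,

$$
\pi_a-\pi_b=d_o=\sigma_{s_*}\varphi(\alpha)\,\frac{(\operatorname{adj}H)_{os_*}}{\det H}. \tag{7}
$$

On the ordinary sites, the off-diagonal entries of $H$ are $-\varphi(\alpha X_{vu})$. The diagonal entry at an ordinary site $v\notin\{s_*,t_*\}$ is

$$
\psi(0)+2r(\alpha G)+\sum_{\text{ordinary }u\ne v}\psi(\alpha X_{uv}).
$$

Since $\psi$ is even, this expression depends only on the layer $\ell$ of $v$. Call it $\gamma_\ell>0$.

Let $H_0$ be the ordinary block of $H$, with the diagonal entries at $s_*$ and $t_*$ replaced by $\gamma_0$ and $\gamma_R$. Then $H_0$ is block tridiagonal. It has diagonal blocks $\gamma_\ell I$, subdiagonal blocks $-B_\ell$ and superdiagonal blocks $B_\ell^{\mathsf T}$.

The only nonzero off-diagonal entry in row $o$ of $H$ is $H_{ot_*}=r(\alpha G)-r(\alpha(G+1))<0$. So every contributing path from $s_*$ to $o$ in (B2) ends with the step from $t_*$ to $o$. Both exceptional diagonal entries lie on the path, and hence do not appear in the complementary minor. Therefore

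$$
(\operatorname{adj}H)_{os_*}=|H_{ot_*}|\,(\operatorname{adj}H_0)_{t_*s_*}. \tag{8}
$$

Let $U$ be the orthogonal block-diagonal matrix with blocks $I,\ O_1,\ O_2O_1,\ \dots,\ O_R\cdots O_1$. Then $U^{\mathsf T}H_0U=A\otimes I_w$, where $A$ is the tridiagonal matrix with diagonal $\gamma_\ell$, subdiagonal $-\beta_\ell$ and superdiagonal $\beta_\ell$.

The three-term recurrence for the leading minors of $A$ has positive coefficients, so $\det A>0$. By (B2), $(A^{-1})_{R0}=\beta_1\cdots\beta_R/\det A$. The block of $H_0^{-1}$ in position $(R,0)$ is therefore $B_R\cdots B_1/\det A$. Since $\det H_0=(\det A)^w$,

$$
(\operatorname{adj}H_0)_{t_*s_*}=(\det A)^{w-1}(B_R\cdots B_1)_{ts}. \tag{9}
$$

Equations (6)–(9) express $\pi_a-\pi_b$ as $F(\alpha)$ times positive factors. This proves part 2. The claims about integrality and running time are immediate from the construction. ∎

*Proof of Corollary 3.1.2.* Subdivide edges, giving the new edges label $1$, so that all source-to-sink paths have the same length $D$. The size is now $O(N^2)$.

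Take $\epsilon>0$ small and $E$ large. Replace each edge with label $ce^{-\lambda\alpha}$ by an edge $(\epsilon c,\epsilon)$, followed by two parallel edges contributing $\chi(\alpha(E+\lambda))$. For fixed $\alpha>0$, equation (3) shows that this replacement has value

$$
\frac{\varphi(\alpha\epsilon c)}{\varphi(\alpha\epsilon)}\,\chi(\alpha(E+\lambda))=\kappa e^{-\alpha E}\big(ce^{-\lambda\alpha}+o(1)\big)
$$

as $\epsilon\to0$ and $E\to\infty$. The value $F$ of the resulting fixation program thus satisfies $F(\alpha)/(\kappa e^{-\alpha E})^D\to f(\alpha)$. For suitable $\epsilon$ and $E$, the functions $F$ and $f$ have the same signs on $I$. Now apply Theorem 3.1.1. ∎

#### 5.3.4 Proof of Theorem 3.2.1

**Part 1.** The first inequality follows from Corollary 3.1.2.

For the second, suppose that a game has $\ell$ lead changes. Between consecutive witnessing intensities, $\pi_a-\pi_b$ changes sign for the two leaders $a,b$ involved. Some pair therefore has at least $\ell/\binom n2$ sign changes.

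For this pair, multiply every entry of the matrix in (4) by the positive quantity

$$
m\prod_{i<j,\ \Delta_{ij}\ne0}\big(1-e^{-m\alpha|\Delta_{ij}|}\big). \tag{10}
$$

By (2), each entry becomes a sum of $O(n)$ products of $O(n^2)$ constants, exponentials and binomials in exponentials. Substituting these expressions into (B3) gives an exponential program of polynomial size whose value has the sign of $\pi_a-\pi_b$. This proves the second inequality.

**Part 2.** By Lemma 5.3.1 and (B7), each difference $\pi_a-\pi_b$ changes sign fewer than $\Gamma=2^{O(n^2)}$ times. This gives the upper bound.

For the lower bound, take a graph from (B4). Choose points $\alpha_0<\dots<\alpha_\ell$ in the interiors of distinct linear pieces, with $\ell=k^{\Omega(\log k)}$. After an affine change of parameter, they lie in $(1,2)$. A path that is optimal in the interior of a piece has that piece as its cost function, so no path is optimal at two of these points. After a small generic perturbation of the $p_e$, each $\alpha_i$ has a unique optimal path, and these paths are distinct.

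Give the edges independent uniform signs $\epsilon_e=\pm1$, and define the sign of a path as the product of its edge signs. Two distinct paths have opposite signs with probability $1/2$. Some choice of signs therefore makes at least $\ell/2$ consecutive pairs of optimal paths have opposite signs.

Label edge $e$ by $\epsilon_e\exp(-K(p_e+q_e\alpha))$. For large $K$, the value of this exponential program at each $\alpha_i$ has the sign of the optimal path. Corollary 3.1.2 gives a game with $k^{O(1)}$ agents and at least $\ell/2$ lead changes in $(1,2)$. These changes are witnessed by finitely many strict inequalities, so they persist in all nearby games.

**Part 3.** Suppose that the permanent has determinantal representations of polynomial size. Consider

$$
\Theta_k(y)=\sum_{x\in\{0,1\}^k}\ \prod_{0\le i\le j<k}(1-x_ix_j+x_ix_jy_{ij}).
$$

By (B5) and (B3), $\Theta_k$ has a branching program of size $k^{O(1)}$ whose labels are variables and real constants. Substitute

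$$
y_{ij}=\exp(-4\cdot2^{i+j})\quad(i<j),\qquad y_{ii}=\pm\exp(-2\cdot4^i+4\cdot2^i\alpha),
$$

with the minus sign only for $i=0$. Indexing the sum by $u=\sum_i2^ix_i$, we obtain an exponential program with value

$$
e^{2\alpha^2}\sum_{u=0}^{2^k-1}(-1)^ue^{-2(u-\alpha)^2}.
$$

At each integer $\alpha\in[0,2^k-1]$, the term $u=\alpha$ outweighs all the others, because $2\sum_{j\ge1}e^{-2j^2}<1$. So $Z(k^{O(1)})\ge2^k-1$. By part 1, $\Lambda(k^{O(1)})\ge2^k-1$, which contradicts $\Lambda(n)\le2^{n^{o(1)}}$. ∎

#### 5.3.5 Proof of Theorem 3.3.1

**Part 1.** For integer gaps, the exponents in Lemma 5.3.1 are integers. Suppose that the sum there is not identically zero, and let $\lambda$ be the least exponent with $c_\lambda\ne0$. That term has absolute value at least $e^{-\lambda\alpha}$. The other terms total at most $\Gamma e^{-(\lambda+1)\alpha}$ in absolute value. The sign is therefore constant for $\alpha>\ln\Gamma$. Finally, $\ln\Gamma\le n\ln(mn)+\nu\ln2$ and $\nu\le\min\{Wn,n^2/2\}$.

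**Part 2.** Let $n=2k$. Start from the twin game on sites $1,\dots,k$ with

$$
P_{ij}=Q_{ij}=2\quad(i\le j-2),\qquad P_{j,j+1}=2,\qquad Q_{j,j+1}=-2,
$$

and with $\theta_k=2$ and all other $\theta_j=0$. Then lower the single gap $\Delta(1^+,2^+)$ from $2$ to $1$. This handicaps $1^+$ by an amount that vanishes as α grows. The asymmetry at site $k$ gives $1^+$ a permanent but very small advantage.

*An exact formula.* Write $z=e^{-\alpha}$ and $\phi=\varphi(2\alpha)$. Let $H$ be the matrix of Lemma 2.5.2 for the unmodified game. It is tridiagonal, with $H_{j,j+1}=-\phi$ and $H_{j+1,j}=\phi$. Let $\pi$, $d$ and $\sigma$ refer to the modified game.

The modification reduces the net flow from $2^+$ to $1^+$ by

$$
J=\pi(2^+)\big[r(2\alpha)-r(\alpha)\big]+\pi(1^+)\big[r(-\alpha)-r(-2\alpha)\big],
$$

and $0<J\le z$ by (2). The subtraction in Section 5.3.2 now gives

$$
Hd=\phi\,\sigma_ke_k-Je_1+Je_2. \tag{11}
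$$

Let $D_j$ be the principal minor of $H$ on $\{j,\dots,k\}$. Then $D_j=H_{jj}D_{j+1}+\phi^2D_{j+2}>0$, with $D_{k+1}=1$ and $D_{k+2}=0$. By (B2),

$$
D_1d_1=\phi^k\sigma_k-J(D_2-\phi D_3). \tag{12}
$$

*Estimates.* From now on, assume that $z\le n^{-2}$. The notation $o(1)$ refers to $k\to\infty$, uniformly in such $z$. Put $f=(k-1)!$.

We have $r(2\alpha)\ge2/3$. For $j\ge3$, it follows that $H_{jj}\ge(2j-3)r(2\alpha)\ge j-1$, so $D_3\ge f$. Also $H_{22}\ge2\psi(2\alpha)$ and $\phi\le\psi(2\alpha)$. Therefore

$$
D_2-\phi D_3\ge\psi(2\alpha)D_3\ge\tfrac23f. \tag{13}
$$

Let $T_j=\sigma_j+\dots+\sigma_k$. For $j\ge3$, every agent at a site numbered $j$ or higher moves to lower-numbered sites than $j$ at total rate at least $(2j-3)r(2\alpha)\ge j-1$. The stationary flow in the opposite direction is at most $\sigma_{j-1}+nz$. The two flows are equal, so $(j-1)T_j\le T_{j-1}+nz$. Starting from $T_2\le1$, induction gives $T_j\le1/(j-1)!+nz$. In particular,

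$$
\sigma_k\le1/f+nz. \tag{14}
$$

By (11), (14) and Lemma 2.5.2, $\|d\|_1=o(1)$.

Balancing the flows into and out of site $1$, and then into and out of the set of sites $\{1,2\}$, gives

$$
\sigma_1=\sigma_2+2T_3+o(1),\qquad \sigma_2=3\sigma_3+4T_4+o(1).
$$

Since $\sigma_1+\sigma_2+T_3=1$, the following hold up to $o(1)$: $2\sigma_2+3T_3=1$ and $3T_3\le\sigma_2\le4T_3$. Hence, again up to $o(1)$,

$$
\sigma_1\ge\tfrac12,\qquad \tfrac13\le\sigma_2\le\tfrac4{11},\qquad T_3\le\tfrac19 .
$$

Because $\|d\|_1=o(1)$, the agents $1^+$ and $1^-$ are the top two, and $\pi(2^+)\ge\frac16-o(1)$. By (2), $r(2\alpha)-r(\alpha)=(1+o(1))z$. Thus $J\ge z/7$ for large $k$.

*The leader.* Equations (12)–(14) give

$$
D_1d_1\le\frac1f+nz-\frac2{21}zf .
$$

For large $k$, this is negative whenever $100/f^2\le z\le n^{-2}$. So $1^-$ leads throughout

$$
2\ln n\le\alpha\le2\ln f-\ln100=n\ln n-O(n).
$$

Now fix $k$ and let $\alpha\to\infty$. The limiting chain contains the cycles $j^+\to(j+1)^-\to j^-\to(j+1)^+\to j^+$, so it is irreducible. Hence $\sigma_k$ has a positive limit. Meanwhile $J\to0$, $\phi\to1$, and the $D_j$ stay bounded. By (12), $d_1>0$ for all large α. Thus $1^+$ leads in the final ranking. ∎

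#### 5.3.6 Proof of Theorem 3.4.1

The algorithm reports failure if some off-diagonal gap is zero. Otherwise it treats each pair of agents $a,b$ separately.

*A multi-affine expansion.* Consider a pair $e=\{i,j\}$ with $g_e=\Delta_{ji}>0$. Its contribution to $L(\alpha)$ is

$$
(e_i-e_j)e_i^{\mathsf T}+(e_j-e_i)(u_ee_i+v_ee_j)^{\mathsf T},
$$

where, as $\alpha\to\infty$,

$$
u_e=1-r(\alpha g_e)\sim e^{-\alpha g_e},\qquad v_e=r(-\alpha g_e)\sim e^{-(m-1)\alpha g_e}.
$$

For $m\ge3$ we treat $u_e$ and $v_e$ as two variables. For $m=2$ they are equal, and we treat them as one. List all the variables as $y_1,\dots,y_K$, so that $y_k\sim e^{-\alpha\omega_k}$ for known rational weights $\omega_k$.

By (4), there are an integer matrix $C$ and integer vectors $p_k,q_k$ such that

$$
\tau_a-\tau_b=\det\Big(C+\sum_ky_kp_kq_k^{\mathsf T}\Big)
=\det\begin{pmatrix}C&(-y_1p_1\ \cdots\ -y_Kp_K)\\ (q_1\ \cdots\ q_K)^{\mathsf T}&I_K\end{pmatrix}.
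$$

The data $C,p_k,q_k$ depend only on $a$, $b$ and the signs of the gaps. The variables of the pair $e$ have $p_k=e_j-e_i$.

Column $n+k$ of the last matrix equals $y_k\binom{-p_k}{0}+\binom0{e_k}$. By multilinearity,

$$
\tau_a-\tau_b=\sum_{S\subseteq\{1,\dots,K\}}c_S\prod_{k\in S}y_k. \tag{15}
$$

Here $c_S$ is the integer determinant formed from the first $n$ columns, the column $\binom{-p_k}0$ in position $n+k$ for $k\in S$, and the column $\binom0{e_k}$ in position $n+k$ for $k\notin S$.

*The algorithm.* Consider two matroids on these $n+2K$ columns. The first is their linear matroid over $\mathbb Q$. The second is a partition matroid that allows one column from each class. Each of the first $n$ columns forms a class, and so do the two alternatives for each $k$.

The sets $S$ with $c_S\ne0$ correspond exactly to the common bases of these matroids. Give the column $\binom{-p_k}0$ weight $\omega_k$, give all other columns weight zero, and apply (B6).

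- If there is no common base, then (15) vanishes identically and the two agents are tied.
- If there is a unique minimum-weight base, with set $S$, then its term dominates (15) as $\alpha\to\infty$. The sign of $c_S$ gives the final order of $a$ and $b$.
- Otherwise, report failure.

To test uniqueness, delete each column of the optimal base in turn and look for a common independent set of size $n+K$ with the same weight. All steps take polynomial time.

*Generic games.* If $c_S\ne0$, then $S$ cannot contain two variables of the same pair, since their columns are equal. So the weight of $S$ is $\sum_ek_e(S)g_e$ with $k_e(S)\in\{0,1,m-1\}$, and the numbers $k_e(S)$ determine $S$. Two different sets of equal weight would give a relation that is excluded for generic games. Zero gaps are excluded as well.

*Random games.* Fix $a,b$, a pair $e$, the sign of its gap, and nonzero values for all other gaps. The optimal weight is then the minimum of at most three affine functions of $g_e$ with distinct slopes. There are therefore at most two values of $g_e$ at which two optimal sets differ in $k_e$. Allowing both signs, this event has probability at most $4\delta$.

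A union bound over $a,b$ and $e$, together with the possibility of a zero gap, bounds the failure probability by $4\delta\binom n2^2+\delta\binom n2\le\delta n^4$. ∎

#### 5.3.7 Proof of Theorem 3.4.2

Let $\Pi(y_1,\dots,y_k)$ be the determinant in an SDIT instance. By (B3), we can construct a branching program for $\Pi$ of polynomial size $N$, with labels $\pm1$ and $y_i$. Integer coefficients are produced from their binary expansions, using parallel edges for doubling. Every variable has degree at most $N$ in $\Pi$.

Put $x_i=(N+1)^i$ and $E=(N+1)^{k+1}$. Replace each edge labelled $y_i$ by two parallel edges contributing $\chi(\alpha x_i)$. This gives a fixation program whose edges carry integers of polynomial length, with value

$$
F(\alpha)=\Pi\big(\chi(\alpha x_1),\dots,\chi(\alpha x_k)\big).
$$

If $\Pi=0$, then $F=0$. Otherwise, (3) shows that distinct monomials of $\Pi$ decay at distinct exponential rates, all smaller than $E$. In that case $F(\alpha)\sim c\,e^{-\lambda\alpha}$ for some $c\ne0$ and $\lambda<E$.

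**Problem 1.** Connect two copies of the program in series. Add two edges $(-4E,2E)$ and $(1,1)$ from the source to the sink. The new value is $F(\alpha)^2-\chi(2E\alpha)$. For large α, it is positive if $\Pi\ne0$ and negative if $\Pi=0$. In the game given by Theorem 3.1.1, the final leader is therefore $a$ in the first case and $b$ in the second.

**Problem 2.** By (2), $F$ is a rational function of $e^{-\alpha}$ with rational coefficients. Since $e^{-\alpha}$ is transcendental for rational $\alpha>0$, we have $F(\alpha)=0$ only if $F$ vanishes identically. This happens exactly when $\Pi=0$. Apply Theorem 3.1.1 to the program for $F$.

**Membership in coRP.** For integer gaps, multiply the entries of the matrix in (4) by (10). Its determinant becomes an integer polynomial in $z=e^{-\alpha}$. By (B3) and repeated squaring, this polynomial has an arithmetic circuit of polynomial size. By transcendence, the two agents are tied at a rational $\alpha>0$ exactly when it is the zero polynomial. The claim follows from (B7). ∎
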